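# No-Regret Learning in Stochastic Games: When the Empirical Bayes Envelope Is Attainable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated game, a learner can always earn the best-response payoff against the opponent's empirical play. Mannor and Shimkin (2003) extended this benchmark to stochastic games, where it is called the empirical Bayes envelope. They showed that it is not always attainable, and that it is attainable when the opponent alone controls the transitions. We give a necessary and sufficient condition for attainability in finite irreducible games, under an assumption on ties that holds for every transition kernel and almost every reward function. When the condition holds, an explicit algorithm has regret $O(\sqrt T)$ against every adaptive opponent. When it fails, an opponent that changes its stationary strategy once forces regret $\Omega(T)$. We deduce a converse to the theorem of Mannor and Shimkin. If the opponent has a choice in every state, then for every kernel and almost every reward function, the envelope is attainable exactly when deleting inessential actions leaves an opponent-controlled game. We also show that deciding attainability is coNP-hard.

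## 1 Introduction

No-regret learning gives a player a guarantee that requires no model of the opponent. In every finite repeated game, the player can asymptotically earn as much as the best response to the opponent's empirical action frequencies (Hannan, 1957; Blackwell, 1956). Many interactions, however, have a state that both players influence. The corresponding goal is then to record the opponent's action frequencies in each state, treat them as a stationary strategy, and earn the optimal average reward against that strategy. Mannor and Shimkin (2003) introduced this benchmark as the *empirical Bayes envelope*. It depends only on observed play, so it is meaningful against arbitrary adaptive opponents.

Hannan's theorem does not extend to this setting in general. Mannor and Shimkin showed that the envelope can be unattainable, and that its lower convex hull is attainable. They also proved that the envelope itself is attainable if the learner has no influence on the transitions. This leaves open which stochastic games admit a no-regret strategy. To our knowledge, no necessary and sufficient condition was known. We answer the question for irreducible games, apart from one degenerate family described in Remark 1. Our contributions are as follows.

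- We define a number $\kappa\ge0$ from the Bellman equations against stationary opponents, and prove that the envelope is attainable if and only if $\kappa=0$. If $\kappa>0$, a single change of stationary strategy forces linear regret, even when the learner knows the horizon.

- We give an algorithm with expected regret at most $\kappa T+O(\sqrt T)$, with explicit constants. The minimax regret is therefore either $O(\sqrt T)$ or $\Theta(T)$.

- We prove two converses to the opponent-control theorem, characterize all irreducible turn-based and additive games, and show that deciding attainability is coNP-hard. An example shows that neither opponent control nor convexity of the envelope is necessary in general.

## 2 Related Works

Several benchmarks are used for learning in Markovian environments with an adversary. Online Markov decision processes compare the learner with the best fixed policy against an oblivious sequence of rewards or transitions (Even-Dar et al., 2009; Yu et al., 2009; Abbasi-Yadkori et al., 2013). Other work competes with the value of the game (Wei et al., 2017), with the best response to the opponent's sequence of episodic policies (Liu et al., 2022), or with counterfactual play against a restricted opponent (Arora et al., 2012; Arora, 2026). These results do not decide attainability of the empirical Bayes envelope.

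Attaining the envelope amounts to approaching a set that is generally not convex. Shimkin and Shwartz (1993) extended Blackwell's approachability theory to recurrent stochastic games, with an exact condition for convex sets. For nonconvex sets in repeated games, Spinat (2002) showed that approachability is equivalent to containing a subset that satisfies Blackwell's separation condition. That result does not identify the subset. Here we show that one explicit convex subset decides the question.

Our algorithm uses the response-based method of Bernstein and Shimkin (2015), who developed it for repeated games and named stochastic games as a motivation. We adapt its analysis to Markovian dynamics by controlling the drift of the bias functions. Two-phase opponents appear in earlier counterexamples to generalized no-regret learning (Mannor and Shimkin, 2008; Mannor et al., 2009). We prove that, in our setting, such opponents are the only obstruction.

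## 3 Problem Settings

This section defines the game and the regret, and relates our assumptions to classical families of games.

### 3.1 Stochastic Games and the Empirical Bayes Envelope

The game has a finite state set $S$ and finite action sets $A_s$ and $B_s$ at each state $s$. Let $\Omega=\{(s,a,b):a\in A_s,\ b\in B_s\}$ and $m=|\Omega|$. The rewards $r:\Omega\to[0,1]$ and the kernel $P:\Omega\to\Delta(S)$ are known. In round $t=1,2,\dots$:

- Both players see the state $s_t$ and all earlier states and actions.
- The learner and the opponent simultaneously choose $a_t$ and $b_t$, possibly at random.
- The learner earns $r(s_t,a_t,b_t)$, and $s_{t+1}$ is drawn from $P(s_t,a_t,b_t)$.

A positive affine change of $r$ only rescales the regret, so our constructions may use other reward ranges.

Functions of actions are extended multilinearly to mixed actions, and $P(s,a,b)h$ denotes the expectation of $h$ at the next state. We write $x$ for stationary strategies of the learner, and call the deterministic ones *policies*. We write $y,z,w$ for stationary strategies of the opponent, with $\|y-z\|=\max_s\|y_s-z_s\|_1$.

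**Assumption 1 (Irreducibility).** Every pair of deterministic stationary strategies induces an irreducible chain.

This assumption is in force throughout. It gives a finite $H\ge1$ that bounds the expected time to reach, or return to, any state from any state, however the pairs $(a_t,b_t)$ are chosen.

Fix a reference state $o$. Against a stationary $y$, the learner faces a Markov decision process. Its optimal average reward $\rho(y)$ and its bias $h_y$, normalized by $h_y(o)=0$, are the unique solution (Puterman, 1994) of

$$
\rho(y)+h_y(s)=\max_a Q_y(s,a,y_s),\qquad Q_y(s,a,b)=r(s,a,b)+P(s,a,b)h_y. \tag{1}
$$

An action is *optimal* against $y$ if it attains this maximum. A stationary strategy is optimal if it uses only optimal actions.

For $\mu\in\Delta(\Omega)$, we denote marginals by $\mu(s)$, $\mu(s,a)$ and $\mu(s,b)$. Let $y[\mu]_s(b)=\mu(s,b)/\mu(s)$, with an arbitrary choice when $\mu(s)=0$. Let $\hat\mu_T$ be the empirical distribution of the first $T$ triples. The *empirical Bayes envelope* is $\rho(y[\hat\mu_T])$, and the *regret* is

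$$
R_T=T\,G(\hat\mu_T),\qquad G(\mu)=\rho(y[\mu])-\langle r,\mu\rangle .
$$

The envelope is *attainable* if some strategy ensures $\limsup_T R_T/T\le0$ almost surely against every opponent. The *minimax regret* is $R_T^*=\inf\sup\mathbb E[R_T]$, where the infimum is over learners, who may know $T$, and the supremum is over opponents.

We call $y$ *strict* if each state has exactly one optimal action against $y$. We call $y$ *regular* if, at each state $s$, all optimal actions have the same row $Q_y(s,a,\cdot)$. Every strict strategy is regular.

**Assumption 2 (Ties).** Regular strategies are dense among the opponent's stationary strategies.

**Remark 1.** For every kernel, Assumption 2 holds for Lebesgue-almost every reward function. It can fail only when one action is a time-rescaled copy of another, meaning that it multiplies the expected reward and the expected length of an excursion by the same factor $c\ne1$. Proposition 10 proves both statements.

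### 3.2 Relationship with Existing Models

The following families satisfy Assumption 2 for all rewards of the stated form.

**Opponent-controlled games (Mannor and Shimkin, 2003):** Here $P$ does not depend on $a$. Repeated matrix games are the one-state case. The difference of two rows of $Q_y$ is the difference of the corresponding rows of $r$. Unequal rows therefore tie only on a nowhere dense set.

**Additive games (Raghavan et al., 1985):** Here $r$ and $P$ are each a sum of a function of $(s,a)$ and a function of $(s,b)$. The difference $Q_y(s,a,b)-Q_y(s,a',b)$ does not depend on $b$, so every $y$ is regular.

**Turn-based games:** At most one player has a choice at each state. These games are additive.

## 4 Attainability of the Envelope

In this section, we express the regret through the action values in (1) and derive the criterion for attainability.

### 4.1 Regret in Terms of Action Values

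Define the polytopes

$$
\mathcal M=\Big\{\mu\in\Delta(\Omega):\ \mu(s')=\sum_{s,a,b}\mu(s,a,b)\,P(s,a,b)(s')\ \text{ for all }s'\Big\},
$$

$$
\mathcal M_y=\big\{\mu\in\mathcal M:\ \mu(s,a,b)=\mu(s,a)\,y_s(b)\ \text{ for all }(s,a,b)\big\}.
$$

Each $\mu\in\mathcal M$ is the stationary law of a rule for choosing action pairs. The return-time formula therefore gives $\mu(s)\ge1/H$. The elements of $\mathcal M_y$ are exactly the stationary laws $\mu_{x,y}$ of pairs $(x,y)$.

The following estimates are proved in Appendix A.

**Lemma 1.**

1. For all $y,z$, we have $|\rho(y)-\rho(z)|\le H\|y-z\|$ and $\|Q_y-Q_z\|_\infty\le2H^2\|y-z\|$.
2. For $\mu\in\mathcal M$ and $\nu\in\Delta(\Omega)$, we have $|G(\mu)-G(\nu)|\le3H^2\|\mu-\nu\|_1$.
3. Suppose the opponent plays $y$ for $k$ consecutive rounds. The empirical distribution of these rounds has expected $\ell_1$-distance at most $C_y/\sqrt k$ from $\mathcal M_y$, where $C_y$ depends only on $y$ and the game.

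The next lemma is a form of the standard performance-difference identity.

**Lemma 2.** Let $\mu\in\mathcal M$ and $w=y[\mu]$. For every stationary $x$,

$$
G(\mu)\ \ge\ \sum_{s,a,b}\mu(s,a,b)\big[Q_w(s,x_s,b)-Q_w(s,a,b)\big],
$$

with equality if $x$ is optimal against $w$.

*Proof.* The equations defining $\mathcal M$ give $\langle Q_w,\mu\rangle=\langle r,\mu\rangle+\sum_s\mu(s)h_w(s)$. By the definition of $w$ and by (1),

$$
\sum_{s,a,b}\mu(s,a,b)Q_w(s,x_s,b)=\sum_s\mu(s)Q_w(s,x_s,w_s)\le\rho(w)+\sum_s\mu(s)h_w(s),
$$

with equality for optimal $x$. Subtracting proves the claim. ∎

The regret is thus a sum of one-step regrets, measured in action values that are known only at the end of play. For a regular $z$, choose an optimal policy $\pi_z$ and set

$$
\ell_z(s,a,b)=Q_z(s,\pi_z(s),b)-Q_z(s,a,b).
$$

By regularity, $\ell_z$ does not depend on the choice of $\pi_z$. For a nonempty set $Z$ of regular strategies, define

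$$
\Lambda_Z(\mu)=\sup_{z\in Z}\langle\ell_z,\mu\rangle,\qquad
\kappa(Z)=\sup_y\ \min_{\mu\in\mathcal M_y}\Lambda_Z(\mu). \tag{2}
$$

The function $\Lambda_Z$ is convex and Lipschitz. If $Z$ is dense, then

$$
G(\mu)\le\Lambda_Z(\mu)\quad\text{for all }\mu\in\mathcal M. \tag{3}
$$

To see this, take $z_k\in Z$ converging to $y[\mu]$, and pass to a subsequence on which $\pi_{z_k}$ is constant. By Lemma 1(1), this policy is optimal against $y[\mu]$. Lemma 2 then gives $\langle\ell_{z_k},\mu\rangle\to G(\mu)$.

Since $G\ge0$ on each $\mathcal M_y$, inequality (3) also shows that $\kappa(Z)\ge0$ for dense $Z$.

### 4.2 A Necessary and Sufficient Condition

**Theorem 3.** Under Assumptions 1 and 2, let $Z$ be any dense set of regular strategies. The following are equivalent.

- (a) The empirical Bayes envelope is attainable.
- (b) $\liminf_T R_T^*/T\le0$.
- (c) Some strategy has $\mathbb E[\max(R_T,0)]\le10H^{5/2}\sqrt{mT}$ for every $T$ and every opponent.
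- (d) $\kappa(Z)=0$. That is, for every stationary $y$ there is a stationary $x$ such that

$$
\sum_s\mu_{x,y}(s)\big[Q_z(s,\pi_z(s),y_s)-Q_z(s,x_s,y_s)\big]\le0\quad\text{for all }z\in Z.
$$

Theorem 6 below shows that (d) implies (a) and (c), and (c) implies (b). If (d) fails, then $\kappa(Z)>0$, and the following proposition rules out (a) and (b). It does not use Assumption 2.

**Proposition 4.** Suppose $\kappa(Z)>0$ for some set $Z$ of regular strategies. Then $R_T^*=\Omega(T)$, even against opponents that switch once between two stationary strategies. Moreover, the envelope is not attainable.

*Proof.* **Step 1: the opponent.** Choose $y$ and $\delta>0$ such that $\Lambda_Z>\delta$ on $\mathcal M_y$. By compactness, there is a finite $Z_0\subseteq Z$ with

$$
\max_{z\in Z_0}\langle\ell_z,\mu\rangle>\delta\quad\text{for all }\mu\in\mathcal M_y. \tag{4}
$$

Let $\gamma\in(0,1]$ be a lower bound on the gap in (1) of every nonoptimal action against every $z\in Z_0$. Set

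$$
\varepsilon=\frac{\min(\gamma,\delta)}{16H^3},\qquad k=\lfloor\varepsilon T\rfloor,\qquad\alpha=\frac kT .
$$

Fix a learner and a large $T$. The opponent plays $y$ in the first $k$ rounds. Let $\nu^1$ be a point of $\mathcal M_y$ nearest to the empirical distribution of these rounds.

Since $\mathcal M_y$ is convex, it contains $\mathbb E[\nu^1]$. By (4), some deterministic $z\in Z_0$ satisfies $\mathbb E\langle\ell_z,\nu^1\rangle>\delta$. The opponent plays $z$ in the remaining rounds. Let $\nu^2=\mu_{x',z}$ be a point of $\mathcal M_z$ nearest to their empirical distribution.

**Step 2: the final action values.** Let $\mu=\alpha\nu^1+(1-\alpha)\nu^2$ and $w=y[\mu]$. Each $w_s$ is a mixture of $y_s$ and $z_s$, in which $y_s$ has weight $\alpha\nu^1(s)/\mu(s)\le\varepsilon H$. Hence $\|w-z\|\le2\varepsilon H$, and Lemma 1(1) gives

$$
\|Q_w-Q_z\|_\infty\le\min(\gamma,\delta)/4. \tag{5}
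$$

**Step 3: the regret.** Obtain $x$ from $x'$ by moving the probability of every action that is not optimal against $z$ to $\pi_z(s)$. Lemma 2 gives

$$
\begin{aligned}
G(\mu)\ge{}&\alpha\sum_{s,a,b}\nu^1(s,a,b)\big[Q_w(s,x_s,b)-Q_w(s,a,b)\big]\\
&+(1-\alpha)\sum_s\nu^2(s)\big[Q_w(s,x_s,z_s)-Q_w(s,x'_s,z_s)\big].
\end{aligned}
$$

By (5), each replacement raises $Q_w(s,\cdot,z_s)$ by at least $\gamma/2$. The second sum is therefore nonnegative.

Since $z$ is regular and $x$ is optimal against it, $Q_z(s,x_s,b)=Q_z(s,\pi_z(s),b)$. By (5), the first sum is at least $\langle\ell_z,\nu^1\rangle-\delta/2$. Thus $\mathbb E[G(\mu)]\ge\alpha\delta/2$.

Lemma 1(3) gives $\mathbb E\|\hat\mu_T-\mu\|_1=O(T^{-1/2})$, uniformly over learners. By Lemma 1(2),

$$
\mathbb E[R_T]\ge\varepsilon\delta T/2-O(\sqrt T). \tag{6}
$$

**Step 4: one opponent for infinitely many horizons.** Fix a learner for the infinite game, and suppose the opponent has been defined up to time $T_j$. For a much larger $T$, let it play $y$ until time $\lfloor\varepsilon T\rfloor$, and then the strategy $z$ chosen as in Step 1.

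The first $T_j$ rounds add at most $2T_j/k$ to the distance of the first-phase empirical distribution from $\mathcal M_y$. So (6) holds with an additional error $O(T_j)$. We can therefore choose $T_{j+1}>T_j$ with $\mathbb E[R_{T_{j+1}}]\ge\varepsilon\delta T_{j+1}/4$.

Since $|R_T/T|\le1$, the reverse Fatou lemma gives $\mathbb E[\limsup_T R_T/T]\ge\varepsilon\delta/4$ against the resulting opponent. ∎

When optimal policies are unique, the minimum in (2) disappears. For strict $y$ and $z$, define

$$
D(y,z)=\sum_s\mu_{\pi_y,y}(s)\big[Q_z(s,\pi_z(s),y_s)-Q_z(s,\pi_y(s),y_s)\big]. \tag{7}
$$

**Corollary 5.**

1. If $D(y,z)>0$ for some strict $y,z$, the envelope is not attainable. This is the case whenever $\pi_y\ne\pi_z$ and these policies differ only at states where $y_s=z_s$.
2. If strict strategies are dense and $D(y,z)\le0$ for all strict $y,z$, the envelope is attainable.

*Proof.* For the first part, $\langle\ell_y,\mu_{x,y}\rangle>0$ unless $x=\pi_y$, and $\langle\ell_z,\mu_{\pi_y,y}\rangle=D(y,z)>0$. Hence $\kappa(\{y,z\})>0$, and Proposition 4 applies. In the stated special case, each bracket in (7) at which the policies differ is a positive action gap against $z$. The other brackets vanish.

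For the second part, let $Z$ be the set of strict strategies. Given $y$, take strict $y_k\to y$ with a common optimal policy $\pi$. Then $\Lambda_Z(\mu_{\pi,y})=\lim_k\Lambda_Z(\mu_{\pi,y_k})\le0$. So $\kappa(Z)=0$, and Theorem 6 applies. ∎

## 5 Occupation Tracking Algorithm

By (3), it suffices to keep $\hat\mu_T$ close to the convex set $\{\mu\in\mathcal M:\Lambda_Z(\mu)\le\kappa(Z)\}$. In this section, we do so by tracking an average of points in that set.

### 5.1 A Response-Based Framework

We use the following theorem of Hoffman and Karp (1966). In an irreducible game, for every cost $\lambda\in\mathbb R^\Omega$ there are $g\in\mathbb R$, $v\in\mathbb R^S$ with $v(o)=0$, and stationary $x,y$ such that

$$
\lambda(s,x_s,b)+P(s,x_s,b)v\ \le\ g+v(s)\ \le\ \lambda(s,a,y_s)+P(s,a,y_s)v \tag{8}
$$

for all $(s,a,b)$.

> **Algorithm 1: Occupation Tracking**
>
> **Initialization:** $\lambda_0=0\in\mathbb R^\Omega$.
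>
> **For** $t=1,2,\dots$:
>
> 1. Solve (8) for the cost $\lambda_{t-1}$, obtaining $(g_t,v_t,x^t,y^t)$.
> 2. Choose a target $\mu_t\in\mathcal M_{y^t}$ with $\Lambda_Z(\mu_t)\le\kappa(Z)$.
> 3. Play $a_t\sim x^t_{s_t}$ and observe $b_t$.
> 4. Set $\lambda_t=\lambda_{t-1}+e_t-\mu_t$, where $e_t$ is the indicator vector of $(s_t,a_t,b_t)$.

A target exists by (2). In the setting of Corollary 5(2), one can take $\mu_t=\mu_{\pi,y^t}$, where $\pi$ is optimal against $y^t$ and ties are broken as in that proof.

### 5.2 Worst-case Regret Analysis

**Theorem 6.** Let $Z$ be a dense set of regular strategies. Against every opponent, Algorithm 1 satisfies

$$
\mathbb E\big[\max(R_T-\kappa(Z)T,\,0)\big]\le10H^{5/2}\sqrt{mT}\quad\text{for all }T,
$$

and $\limsup_T R_T/T\le\kappa(Z)$ almost surely.

The proof is in Appendix B.

**Remark 2.** The order $\sqrt T$ is already necessary in one-state games such as matching pennies. The theorem is also informative when $\kappa(Z)>0$. Suppose $\|P(s,a,b)-P(s,a',b)\|_1\le\eta$ for all $s,a,a',b$. Choosing $x_s$ to maximize $r(s,\cdot,y_s)$ gives $\kappa(Z)\le\eta H/2$, because each $h_z$ has span at most $H$.

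## 6 Applications of the Criterion

In this section, we determine how close opponent control is to being necessary, and work out the criterion in concrete games.

### 6.1 Converses to the Opponent-Control Theorem

An action is *essential* at $s$ if it equals $\pi_y(s)$ for some strict $y$. When strict strategies are dense, deleting the other actions does not change $\rho$. Two actions $a,a'\in A_s$ have *the same transitions* if $P(s,a,b)=P(s,a',b)$ for every $b$.

**Theorem 7.** Fix an irreducible kernel $P$, and suppose $|B_s|\ge2$ for every $s$.

1. The envelope is attainable for every reward function if and only if $P$ does not depend on the learner's action.
2. For Lebesgue-almost every reward function, the envelope is attainable if and only if, at each state, all essential actions have the same transitions.

The "if" direction of part 1 is the theorem of Mannor and Shimkin (2003). The proof of Theorem 7 is in Appendix C.

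### 6.2 Additive and Turn-Based Games

**Corollary 8.** In an irreducible additive game, the envelope is attainable if and only if one policy is optimal against every stationary opponent. Deciding attainability is coNP-hard, even for irreducible turn-based games with rational data.

*Proof.* Let $Z$ consist of all stationary strategies. The quantity $\ell_z(s,a,b)$ does not depend on $b$, and equals the nonnegative gap of $a$ against $z$. Every state has positive stationary mass. Hence $\Lambda_Z(\mu_{x,y})\le0$ exactly when $x$ is optimal against every $z$, and Theorem 3 gives the first claim. The hardness reduction is in Appendix D. ∎

### 6.3 An Attainable Game Controlled by the Learner

Consider two states and a parameter $\beta\in(0,1)$. The opponent chooses $b\in\{-1,1\}$ at state 1 and has no choice at state 2.

| State | Learner's action | Reward | Probability of changing state |
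|---|---|---|---|
| 1 | $+$ | $2b$ | $1$ |
| 1 | $-$ | $b$ | $1/2$ |
| 2 | $+$ | $0$ | $1$ |
| 2 | $-$ | $0$ | $\beta$ |

Let $u$ be the mean of $b$ under $y$, and write $h_y=(0,-\theta)$. Equation (1) becomes

$$
\rho=\max(2u-\theta,\ u-\theta/2),\qquad \rho-\theta=\max(0,\ -(1-\beta)\theta).
$$

For $u>0$, the unique optimal policy plays $+$ at both states, and $\rho=\theta=u$. For $u<0$, it plays $-$ at both states, with $\theta=2u/(1+2\beta)$ and $\rho=\beta\theta$. The two stationary distributions are $(1/2,1/2)$ and $(2\beta,1)/(1+2\beta)$.

Let $u',\theta'$ correspond to $z$. Then $D(y,z)=0$ when $u$ and $u'$ have the same sign, and otherwise

$$
D(y,z)=
\begin{cases}
\dfrac{2\beta u+(1-2\beta)\theta'}{1+2\beta}, & u<0<u',\\[2mm]
-\dfrac{2u+(1-2\beta)\theta'}{4}, & u'<0<u.
\end{cases}
$$

Both expressions are negative when $\beta\ge1/2$. When $\beta<1/2$, the first is positive for $u$ close to zero. By Corollary 5, the envelope is attainable exactly when $\beta\ge1/2$.

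The state-2 term of (7) is positive whenever the signs of $u$ and $u'$ differ. For $\beta\ge1/2$, it is offset by the state-1 term. The sum in the criterion therefore cannot be replaced by a separate inequality for each state.

The envelope is also not convex on $\mathcal M$. The policy $(-,+)$ against $u=1$ gives state 1 mass $2/3$, and the envelope there is $1$. The policy $(+,+)$ against $u=0$ gives state 1 mass $1/2$, and the envelope there is $0$. At the midpoint of these two measures, the envelope equals $4/7>1/2$. So the lower convex hull of the envelope need not be the best attainable benchmark.

## 7 Conclusion

We characterized attainability of the empirical Bayes envelope in irreducible stochastic games that satisfy Assumption 2. A condition on pairs of stationary opponent strategies separates $O(\sqrt T)$ regret from linear regret. For almost all rewards, when the opponent has a choice in every state, the condition says that the learner's essential actions do not affect the transitions.

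The characterization does not cover games in which Assumption 2 fails because of time-rescaled actions, although Proposition 4 still applies to them. It also does not cover games that have a recurrent state but are not irreducible, which Mannor and Shimkin allow, or games with unknown dynamics.

## Appendix A: Supporting Lemmas

**Lemma 9.** Let $(g,v,x,y)$ and $(g',v',x',y')$ solve (8) for $\lambda$ and $\lambda'$, and let $\eta=\|\lambda-\lambda'\|_\infty$. Then $|g-g'|\le\eta$ and $\|v-v'\|_\infty\le2H\eta$.

*Proof.* Let $N$ be the transition matrix of the pair $(x',y)$. Apply the right inequality of (8) for $\lambda$ and the left inequality for $\lambda'$ to this pair. Subtracting gives

$$
(g-g')+(v-v')\le\eta+N(v-v').
$$

Averaging under the stationary distribution of $N$ gives $g-g'\le\eta$. By symmetry, $|g-g'|\le\eta$, and hence $v-v'\le2\eta+N(v-v')$.

Iterate this inequality until the chain reaches $o$, where $v-v'$ vanishes. The expected number of steps is at most $H$, so $v-v'\le2H\eta$. The reverse bound follows by symmetry. ∎

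*Proof of Lemma 1.* **Part 1.** The difference $h_y(s)-h_y(s')$ is the expected sum of $r-\rho(y)$ along an optimal trajectory from $s$ to $s'$. So $h_y$ has span at most $H$, and $Q_y$ has span at most $1+H\le2H$. Therefore

$$
e(s)=\max_aQ_y(s,a,z_s)-\max_aQ_y(s,a,y_s)
$$

satisfies $|e(s)|\le H\|y-z\|$.

The pair $(\rho(y),h_y)$ solves the Bellman equation against $z$ with rewards $r(s,a,z_s)-e(s)$. Apply Lemma 9, with signs reversed, to the one-player game obtained by fixing $z$. This gives $|\rho(y)-\rho(z)|\le H\|y-z\|$ and $\|h_y-h_z\|_\infty\le2H^2\|y-z\|$. The bound on $Q_y-Q_z$ follows from (1).

**Part 2.** For every $s$ and $b$,

$$
\mu(s)\big(y[\mu]_s(b)-y[\nu]_s(b)\big)=\mu(s,b)-\nu(s,b)+\big(\nu(s)-\mu(s)\big)y[\nu]_s(b).
$$

Since $\mu(s)\ge1/H$, we get $\|y[\mu]-y[\nu]\|\le2H\|\mu-\nu\|_1$. Part 1 then gives $|G(\mu)-G(\nu)|\le(2H^2+1)\|\mu-\nu\|_1$.

**Part 3.** While the opponent plays $y$, both

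$$
\mathbf 1\{s_{t+1}=s'\}-P(s_t,a_t,b_t)(s')
\quad\text{and}\quad
\mathbf 1\{s_t=s,a_t=a\}\big(\mathbf 1\{b_t=b\}-y_s(b)\big)
$$

are martingale differences bounded by one. The empirical distribution therefore violates each equation defining $\mathcal M_y$ by at most $1/\sqrt k+1/k$ in expectation.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant, depending only on its defining linear system, times the largest violation of that system. This proves the claim. ∎

## Appendix B: Regret Analysis for Occupation Tracking

*Proof of Theorem 6.* **Step 1: reduction to tracking.** Let $\bar\mu_T=\frac1T\sum_{t\le T}\mu_t$, which lies in $\mathcal M$. By (3) and convexity,

$$
G(\bar\mu_T)\le\Lambda_Z(\bar\mu_T)\le\kappa(Z).
$$

Since $\lambda_T=T(\hat\mu_T-\bar\mu_T)$, Lemma 1(2) gives

$$
R_T\le\kappa(Z)T+3H^2\sqrt m\,\|\lambda_T\|_2. \tag{9}
$$

**Step 2: one round.** Averaging the right inequality of (8) under $\mu_t\in\mathcal M_{y^t}$ gives $\langle\lambda_{t-1},\mu_t\rangle\ge g_t$. By the left inequality,

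$$
\xi_t=\lambda_{t-1}(s_t,a_t,b_t)+v_t(s_{t+1})-v_t(s_t)-g_t
$$

has nonpositive mean given the history up to $s_t$. Since $\|e_t-\mu_t\|_2^2\le2$,

$$
\|\lambda_t\|_2^2\le\|\lambda_{t-1}\|_2^2+2+2\xi_t+2\big(v_t(s_t)-v_t(s_{t+1})\big). \tag{10}
$$

**Step 3: drift of the bias.** We have $\lambda_0=0$ and $\|\lambda_t-\lambda_{t-1}\|_\infty\le1$. Lemma 9 gives $v_1=0$ and $\|v_{t+1}-v_t\|_\infty\le2H$. It also gives $\|v_t\|_\infty\le2Ht$ and $|g_t|\le t$. Hence

$$
\sum_{t=1}^T\big(v_t(s_t)-v_t(s_{t+1})\big)=\sum_{t=1}^{T-1}(v_{t+1}-v_t)(s_{t+1})-v_T(s_{T+1})\le4HT.
$$

Summing (10) yields

$$
\|\lambda_T\|_2^2\le10HT+2\sum_{t\le T}\xi_t .
$$

**Step 4: conclusion.** Taking expectations gives $\mathbb E\|\lambda_T\|_2\le\sqrt{10HT}$. The first claim follows from (9), because $3\sqrt{10}<10$.

For the second claim, $|\xi_t|\le6Ht$. Azuma's inequality for supermartingales gives

$$
\Pr\Big(\sum_{t\le T}\xi_t\ge T^{7/4}\Big)\le\exp\Big(-\frac{\sqrt T}{72H^2}\Big).
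$$

By the Borel–Cantelli lemma, $\|\lambda_T\|_2=o(T)$ almost surely. Inequality (9) completes the proof. ∎

## Appendix C: Proof of Theorem 7

Fix two distinct opponent actions $b^0_{s'},b^1_{s'}$ at every state $s'$. Given a state $s$ and $q\in\Delta(B_s)$, let $y^i(q)$ play $q$ at $s$ and $b^i_{s'}$ at each $s'\ne s$.

### C.1 Attainability for Every Reward Function

Suppose $P$ does not depend on $a$. Choosing $x_s$ to maximize $r(s,\cdot,y_s)$ makes every bracket in Theorem 3(d) nonpositive. So the envelope is attainable.

Otherwise, there are $s,a^0,a^1,b$ with $p=P(s,a^0,b)-P(s,a^1,b)\ne0$. Set

$$
h^0=p,\qquad h^1=-p,\qquad\rho^i=P(s,a^i,b)h^i-h^i(s).
$$

Fix an action $\bar a_{s'}$ at each $s'\ne s$. For $i=0,1$, define

$$
r(s,a^i,b)=0,\qquad r(s',\bar a_{s'},b^i_{s'})=\rho^i+h^i(s')-P(s',\bar a_{s'},b^i_{s'})h^i .
$$

Give all other triples a sufficiently negative reward.

Then $(\rho^i,h^i)$ solves (1) against $y^i(b)$, up to an additive constant in $h^i$. The unique optimal actions are $\bar a_{s'}$ at $s'\ne s$ and $a^i$ at $s$, where $a^i$ beats $a^{1-i}$ by $\|p\|_2^2$. The two optimal policies differ only at $s$, and the two opponent strategies agree there. By Corollary 5(1), the envelope is not attainable. ∎

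### C.2 Attainability for Almost Every Reward Function

Let $\rho_y^\pi$ and $h_y^\pi$ be the average reward and normalized bias of a policy $\pi$ against $y$. For $a\ne\pi(s)$, define

$$
F_{\pi,s,a}(y)=r(s,a,y_s)+P(s,a,y_s)h_y^\pi-\rho_y^\pi-h_y^\pi(s).
$$

This is linear in $r$. By irreducibility, it is a rational function of $y$ with no poles on the set of stationary strategies. If $\pi$ is optimal against $y$, then $F_{\pi,s,a}(y)=0$ exactly when $a$ is also optimal at $s$.

**Step 1: three properties of almost every $r$.** We use the following observation. Suppose two linear functionals of $r\in\mathbb R^m$ depend smoothly on a parameter in an open subset of $\mathbb R$, and are independent at every parameter value. Their common zeros form a manifold of dimension $m-1$ in the space of parameters and rewards. Its projection to $\mathbb R^m$ is null. So for almost every $r$, the two functionals never vanish at the same parameter value.

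Call a strategy *rational* if all its probabilities are rational. Each of the following properties consists of countably many conditions, each of which excludes a null set of rewards.

**(G1)** *No $F_{\pi,s,a}$ vanishes at a rational $y$.*

Adding one to the row $r(s,a,\cdot)$ increases $F_{\pi,s,a}(y)$ by one, so this functional is nonzero. Under (G1), every rational strategy is strict.

**(G2)** *On an open segment with rational endpoints, $F_{\pi,s,a}$ and $F_{\pi,s',a'}$ have no common zero when $(s,a)\ne(s',a')$.*

The same change of rewards increases the first functional and leaves the second unchanged. The two functionals are therefore independent, and the observation applies.

**(G3)** *Let $\pi^0(s)=\pi^1(s)=a$, and let $q_0,q_1\in\Delta(B_s)$ be rational with $P(s,a,q_0)\ne P(s,a',q_0)$. Then no $q$ in the open segment between $q_0$ and $q_1$ satisfies*

$$
F_{\pi^0,s,a'}(y^0(q))=F_{\pi^1,s,a'}(y^1(q))=0. \tag{11}
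$$

The vector $p=P(s,a',q)-P(s,a,q)$ vanishes at no more than one point of the segment. Such a point excludes at most a hyperplane of rewards.

At any other point, let $c=P(s,a,q)p-p(s)$. Consider the reward vector that is zero except for

$$
r(s',\pi^0(s'),b^0_{s'})=c+p(s')-P(s',\pi^0(s'),b^0_{s'})p,\qquad s'\ne s.
$$

Against $y^0(q)$, the policy $\pi^0$ has average reward $c$ and bias $p$, up to a constant. So the first functional in (11) equals $\|p\|_2^2>0$. The second equals zero, because all rewards against $y^1(q)$ vanish. Since the second functional is not identically zero, the two are independent.

Fix $r$ satisfying (G1)–(G3).

**Step 2: sufficiency.** Suppose the essential actions at each state have the same transitions. For strict $y,z$, the bias terms cancel in each bracket of (7). We may therefore replace $Q_z$ by $Q_y$, and each bracket is then nonpositive. By (G1) and Corollary 5(2), the envelope is attainable.

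**Step 3: attainability makes optimal actions local.** Suppose the envelope is attainable. We claim that $\pi_y(s)=\pi_z(s)$ for rational $y,z$ with $y_s=z_s$.

By (G1), each $F$ has finitely many zeros on the segment from $y$ to $z$. Away from these points, the optimal policy is unique and locally constant. At a point where it changes, both adjacent policies are optimal. By (G2), they differ at exactly one state.

If that state were $s$, two strict points on either side would contradict Corollary 5(1), since the opponent's strategy at $s$ is constant along the segment. This proves the claim. There are thus maps $\sigma_s$ such that

$$
\pi_y(s)=\sigma_s(y_s)\quad\text{for all rational }y\text{ and all }s. \tag{12}
$$

**Step 4: necessity.** Suppose, in addition, that two essential actions at $s$ have different transitions. The strict strategies with a given optimal policy form a relatively open set. So these two actions are $\sigma_s(q_0)$ and $\sigma_s(q_1)$ for some rational $q_0,q_1$. By perturbing $q_0$, we can ensure that $P(s,a,q_0)\ne P(s,a',q_0)$ for every pair $a,a'$ with different transitions.

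Along the segment from $y^0(q_0)$ to $y^0(q_1)$, the optimal action at $s$ changes finitely many times. At some interior point $q^*$, it changes from an action $a$ to an action $a'$ with different transitions.

For $i=0,1$, let $\pi^i$ play $a$ at $s$ and $\sigma_{s'}(b^i_{s'})$ at each $s'\ne s$. Apply (12) to rational points approaching $q^*$ from each side. By continuity, $\pi^i$ is optimal against $y^i(q^*)$, and $a'$ is also optimal at $s$. Thus (11) holds at $q^*$, contradicting (G3). ∎

## Appendix D: Hardness of Deciding Attainability

Consider a directed graph with vertex set $V$ and distinct vertices $u_1,t_1,u_2,t_2$. Deciding whether it has vertex-disjoint paths from $u_1$ to $t_1$ and from $u_2$ to $t_2$ is NP-complete (Fortune et al., 1980). We reduce this problem to non-attainability.

Let $\varepsilon=1/(5|V|)$, and define a game on $V\cup\{o\}$ as follows.

- At $o$, the learner chooses $i\in\{1,2\}$. The next state is $u_i$ with probability $1/2$, and is uniform on $V$ otherwise.
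- At a vertex, the opponent selects that vertex or one of its out-neighbors. At $t_1$ and $t_2$, it must select the current vertex. Play moves to the selected vertex with probability $1-\varepsilon$, and to $o$ otherwise.
- The reward is $1$ at $t_1$, $-1$ at $t_2$, and $3/(4\varepsilon)$ for action 2 at $o$. All other rewards are zero.

This game is irreducible and turn-based. Let $U_y(u)$ be the expected reward from $u$ until the next visit to $o$, and let $f(y)=\varepsilon\,(U_y(u_1)-U_y(u_2))$. The expected length of an excursion from $o$ does not depend on the actions. So action 1 is strictly better than action 2 exactly when $f(y)>3/2$. If the opponent always selects the current vertex, then $f=0$ and action 2 is strictly better.

If the disjoint paths exist, following them gives $f\ge2(1-\varepsilon)^{|V|}\ge8/5$. In this case, no policy is optimal against every opponent.

Suppose they do not exist. No deterministic stationary $y$ then leads both $u_1$ to $t_1$ and $u_2$ to $t_2$, because two of its paths that meet continue together. Hence $f(y)\le1$ for deterministic $y$.

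By Cramer's rule, $f$ is a ratio of affine functions of each $y_u$ separately, with positive denominator. Its maximum is therefore attained at a deterministic $y$. So action 2 is optimal against every opponent.

By the first claim of Corollary 8, the envelope is attainable exactly when the disjoint paths do not exist. ∎

## Appendix E: Scope of Assumption 2

Fix a policy and a stationary opponent strategy at all states other than $s$. Let $W_a(b)$ and $L_a(b)$ be the expected reward and expected length of an excursion from $s$ back to $s$ that starts with $(a,b)$.

**Proposition 10.** For every irreducible kernel, Assumption 2 holds for almost every $r$. If it fails, then for some state $s$, some such fixed strategies, some actions $a,a'$ and some $c\ne1$, we have $W_a=cW_{a'}$ and $L_a=cL_{a'}$.

*Proof.* The first claim follows from (G1), whose proof did not use $|B_s|\ge2$.

If Assumption 2 fails, some relatively open set contains no regular strategy. Choose $y$ in this set with the fewest optimal state-action pairs. By Lemma 1(1), every pair that is optimal near $y$ is optimal at $y$. So the set of optimal pairs is constant near $y$.

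Let $a,a'$ be optimal at a state $s$ and have different rows. Away from $s$, fix $y$ and an optimal policy. Unrolling (1) until the return to $s$ gives

$$
Q_y(s,a,b)=W_a(b)-\rho(y)L_a(b)+\rho(y)+h_y(s), \tag{13}
$$

and the same identity holds for $a'$.

Both actions remain optimal when $y_s$ is replaced by a nearby $q$. The renewal-reward theorem gives $W_a(q)/L_a(q)=W_{a'}(q)/L_{a'}(q)$ for all such $q$. Hence $W_aL_{a'}=W_{a'}L_a$ as quadratic forms in $q$.

If $L_a$ and $L_{a'}$ were not proportional, unique factorization would give $W_a=\rho(y)L_a$ and $W_{a'}=\rho(y)L_{a'}$. By (13), the two rows would then be equal. So $L_a=cL_{a'}$, and consequently $W_a=cW_{a'}$. Since the rows differ, $c\ne1$. ∎
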